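# Variance Inflation and Empirical Bayes Denoising under Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does empirical Bayes denoising with the Gaussian mixture NPMLE need Gaussian noise, or independent noise? For performance within a constant factor of the oracle, we show that it needs neither, provided the fitted components are slightly too wide. We observe $X_i=\theta_i+\xi_i\in\mathbb R^d$, where the means are arbitrary and the whole noise vector is sub-Gaussian with variance proxy $1-\varepsilon$. We fit a mixture of unit-variance Gaussians.

The total risk of the fitted posterior means is at most a constant, depending only on $\varepsilon$ and $d$, times the sum of Robbins' oracle risk under standard Gaussian noise and the unit-scale covering number of the means. There are no logarithmic factors and no tail conditions. The threshold is exact: the inequality fails for every i.i.d. noise law whose optimal variance proxy exceeds one, and its best constant is $\exp(\varepsilon^{-1/2+o(1)})$ as $\varepsilon\downarrow0$. For $k$-sparse means with $1\le k=o(n)$, and fixed $\varepsilon$ and $d$, the risk is at most $(2+o(1))k\log(n/k)$. The proofs rest on the fact that, for pure noise, the maximized mixture likelihood ratio has expectation bounded uniformly in $n$.

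## 1 Introduction

What does the Gaussian mixture NPMLE estimate when all one knows about the noise is an upper bound on its size? The main use of the nonparametric maximum likelihood estimator is empirical Bayes denoising, in which one fits a mixing distribution and reports the resulting posterior means. For independent Gaussian noise of known variance, this procedure nearly matches an oracle who knows the empirical distribution of the means [JZ09, SG20]. The proofs first show that the fitted mixture estimates the marginal density of the data, and then apply Tweedie's formula. Neither step is available when the noise is far from Gaussian.

The recent paper [VM26] studies a single Gaussian population fitted with slightly wider components, and finds how much inflation collapses the NPMLE to one atom. Its one-atom criterion can be read as saying that the centered empirical distribution is sub-Gaussian with variance proxy one. The criterion therefore sees the data only through an upper bound on a moment generating function. Starting from this observation, we show that inflation yields an oracle inequality for every configuration of means and every sub-Gaussian noise vector.

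Let $\theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^d)^n$ be deterministic, and observe
$$X_i=\theta_i+\xi_i,\qquad 1\le i\le n. \tag{1.1}$$
For a random vector $\xi$ in a Euclidean space, write $\xi\in\mathrm{SG}(\sigma^2)$ if
$$\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for every }v. \tag{1.2}$$
Our only assumption is that the full vector $\xi=(\xi_1,\dots,\xi_n)$ lies in $\mathrm{SG}(1-\varepsilon)$ for some $0<\varepsilon\le1$. Any known upper bound on the variance proxy can be brought to this form by rescaling.

This class contains independent bounded errors, with unknown laws that may depend on $\theta_i$. It contains Gaussian vectors with unknown covariance at most $(1-\varepsilon)\mathrm{Id}$, and conditionally sub-Gaussian martingale differences. It is also rotation invariant, so it contains the wavelet coefficients of non-Gaussian sub-Gaussian white noise.

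Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and put
$$q_G(x)=\int\phi(x-u)\,G(du),\qquad \ell_n(G)=\sum_{i=1}^n\log q_G(X_i).$$
Let $\widehat G_n$ be any measurably chosen maximizer of $\ell_n$ over all probability measures on $\mathbb R^d$; see [Lin83, SGS21] for existence. The fitted posteriors, their means, and the posterior loss are
$$\rho_i(du)=\frac{\phi(X_i-u)}{q_{\widehat G_n}(X_i)}\widehat G_n(du),\qquad \widehat\theta_i=\int u\,\rho_i(du),\qquad L_n=\sum_{i=1}^n\int|u-\theta_i|^2\rho_i(du).$$
Jensen's inequality gives $\|\widehat\theta-\theta\|^2\le L_n$.

The benchmark is Robbins' oracle risk [Rob51]. For a standard Gaussian vector $Z$ in $\mathbb R^d$ and $T>0$, set
$$R_T(\theta)=\min_{f:\mathbb R^d\to\mathbb R^d}\ \sum_{i=1}^n\mathbb E\,\bigl|f(\theta_i+\sqrt T Z)-\theta_i\bigr|^2. \tag{1.3}$$
The minimizer $f_T$ is the Bayes rule for the empirical distribution of the means, and $R_T$ is nondecreasing in $T$. Thus $R_1(\theta)$ is the risk the oracle would have if the working model were true. Let $N(\theta)$ be the least number of sets of diameter at most one that cover $\{\theta_1,\dots,\theta_n\}$.

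The main theorem says that the guarantee computed under the working model survives, up to a constant factor, for all smaller noise. Throughout, $C_d$ denotes a constant depending only on $d$.

**Theorem 1.1.** *Let $0<\varepsilon\le1$ and $\xi\in\mathrm{SG}(1-\varepsilon)$. For every $n$ and every $\theta\in(\mathbb R^d)^n$,*
$$\mathbb E\|\widehat\theta-\theta\|^2\le\mathbb EL_n\le \exp\Bigl\{\frac{C_d\log(e/\varepsilon)}{\sqrt\varepsilon}\Bigr\}R_1(\theta)+C_d\,\varepsilon^{-1-5d/2}N(\theta).$$

The bound remains informative when the oracle risk is of constant order. Suppose, for instance, that the means take $k$ values at mutual distances at least $3\sqrt{\log n}$. The nearest-value rule gives $R_1\le C_d$, so the total risk is $O_{d,\varepsilon}(k)$. The bound of [SG20] for the correctly specified NPMLE has an additional power of $\log n$.

The theorem also controls the fitted prior, since $L_n/n$ bounds the squared $W_2$ distance from $\widehat G_n$ to the empirical distribution of the means. Remark 1.8 explains why both $R_1$ and $N$ are unavoidable, for any estimator, in the working model.

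The next result shows that the noise condition, the growth of the constant, and the variance given to the oracle are all essentially the right ones for this estimator.

**Proposition 1.2.** *Fix $d\ge1$.*

1. *Let the $\xi_i$ be i.i.d. with $\xi_1\notin\mathrm{SG}(1)$, and let $\theta=0$. Then $\liminf_n n^{-1}\mathbb E\|\widehat\theta\|^2>0$, although $R_1(\theta)+N(\theta)=1$.*
2. *For every sufficiently small $\varepsilon>0$, there are $n$, $\theta$, and $\xi\in\mathrm{SG}(1-\varepsilon)$ with independent coordinates such that*
$$\mathbb E\|\widehat\theta-\theta\|^2\ge \exp\Bigl\{\frac1{4\sqrt\varepsilon}\Bigr\}\{R_1(\theta)+N(\theta)\}.$$
3. *For each $0<T<1$, the ratio $\|\widehat\theta-\theta\|^2/\{R_T(\theta)+N(\theta)\}$ is unbounded over $n$ and $\theta$, even when $\xi=0$.*

For i.i.d. noise, the critical component variance is therefore the optimal sub-Gaussian variance proxy. The oracle inequality holds above it and fails below it. The best constant in front of $R_1+N$, over the class $\mathrm{SG}(1-\varepsilon)$, is $\exp(\varepsilon^{-1/2+o(1)})$. No finite constant works over $\mathrm{SG}(1)$.

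The exponential constant is the price of competing with the oracle at variance exactly one. Against a noisier oracle, the leading constant is polynomial and dimension-free, and the bound holds with exponential probability.

**Theorem 1.3.** *Under the assumptions of Theorem 1.1, for every $t>0$, with probability at least $1-2e^{-t}$,*
$$L_n\le \frac{176}{\varepsilon^2}R_{4/\varepsilon}(\theta)+C_d\,\varepsilon^{-1-5d/2}N(\theta)+\frac{24t}{\varepsilon}.$$

For sparse means, no constant factor is lost in the leading term.

**Theorem 1.4.** *Let $0<\varepsilon\le1$ and $\xi\in\mathrm{SG}(1-\varepsilon)$. For a real number $1\le k\le n$, put $\tau=\sqrt{2\log(n/k)}$. For every $\mu\in\mathbb R^d$ and every set $S$ of at most $k$ indices,*
$$\sqrt{\mathbb EL_n}\le\Bigl(\sum_{i\in S}\min\{|\theta_i-\mu|^2,\tau^2\}\Bigr)^{1/2}+C_{d,\varepsilon}\Bigl(k+\sum_{i\notin S}|\theta_i-\mu|^2\Bigr)^{1/2}. \tag{1.4}$$
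*In particular, fix $d$, $\varepsilon$ and $0\le p<2$, and let $n/k\to\infty$. Uniformly over the noise and over all $\theta$ with $\sum_i|\theta_i|^p\le k\tau^p$, where $0^0=0$,*
$$\mathbb E\|\widehat\theta-\theta\|^2\le(2+o(1))\,k\log(n/k). \tag{1.5}$$

For $d=1$ and $k\to\infty$, the right side of (1.5) is the minimax risk under independent standard Gaussian noise, including the constant [DJHS92, DJ94].

All three upper bounds use one fact about pure noise. Under correct specification, the nonparametric likelihood ratio for homogeneity diverges [Har85, JZ19]. Any fixed inflation makes even its expectation bounded.

**Theorem 1.5.** *Let $0<\varepsilon\le1$, $\xi\in\mathrm{SG}(1-\varepsilon)$, and $\theta_1=\dots=\theta_n=\mu$. For every $n$,*
$$\mathbb E\exp\{\ell_n(\widehat G_n)-\ell_n(\delta_\mu)\}\le\exp(C_d\,\varepsilon^{-5d/2}).$$

Rejecting when $\ell_n(\widehat G_n)-\ell_n(\delta_{\bar X_n})$ exceeds $C_d\varepsilon^{-5d/2}+\log(1/\alpha)$ is thus a level-$\alpha$ test of homogeneity for every sample size and every such noise vector. We have not tried to optimize the polynomial powers of $\varepsilon$ or the numerical constants.

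The proof of Theorem 1.1 rules out two kinds of error. The fit could split observations with a common mean among several atoms. Theorem 1.5, applied to blocks of nearby means, shows that such splitting is unprofitable. The fit could also merge observations with different means into one atom. Here the optimality conditions force each fitted cluster to be sub-Gaussian, and a two-point inequality charges the merging to the risk of the oracle.

### 1.1 Preliminaries

We collect some standard inequalities and then prove the two deterministic lemmas that control merging.

#### 1.1.1 Notation and standard inequalities

We write $|\cdot|$ for the norm on $\mathbb R^d$ and $\|\cdot\|$ for the norm on $(\mathbb R^d)^n$. The subvector of $x$ indexed by $S$ is $x_S$. Constants depend only on their subscripts and may differ between occurrences. The standard Gaussian tail $\bar\Phi$ satisfies
$$1/\bar\Phi(a)\le3(1+a)e^{a^2/2},\qquad a\ge0. \tag{1.6}$$

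A vector $V\in\mathrm{SG}(\sigma^2)$ in $\mathbb R^d$ has $\mathbb EV=0$ and $\mathbb E|V|^2\le d\sigma^2$. Averaging (1.2) over $v=\sqrt tZ$ gives
$$\mathbb Ee^{t|V|^2/2}\le(1-t\sigma^2)^{-d/2}\qquad(t\ge0,\ t\sigma^2<1). \tag{1.7}$$
For $\sigma=1$, Markov's inequality with $t=y^2/(1+y^2)$ then gives
$$\mathbb P\{|V|\ge y\}\le2(1+y)^de^{-y^2/2},\qquad y\ge0. \tag{1.8}$$

We write $\mathrm{KL}$ for relative entropy and $\mathsf I$ for mutual information. The Gibbs variational inequality states that
$$\int F\,d\nu-\mathrm{KL}(\nu\|G)\le\log\int e^F\,dG, \tag{1.9}$$
with equality when $d\nu\propto e^FdG$. If $\vartheta$ is independent of $Z$, then for every probability measure $\nu$ and every $t\in\mathbb R^d$,
$$\mathsf I(\vartheta;\vartheta+\sqrt TZ)\le\mathbb E\,\mathrm{KL}\{\mathcal N(\vartheta,T\,\mathrm{Id})\|\nu\},\qquad \mathsf I(\vartheta;\vartheta+\sqrt TZ)\le\frac{\mathbb E|\vartheta-t|^2}{2T}. \tag{1.10}$$
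The second bound is the first with $\nu=\mathcal N(t,T\,\mathrm{Id})$.

#### 1.1.2 Fitted clusters are sub-Gaussian

With the data held fixed, draw an index $J$ uniformly from $\{1,\dots,n\}$, and then draw $Y$ from $\rho_J$. We write $\mathsf P$ and $\mathsf E$ for this auxiliary randomness, and all mutual informations involving $J$ or $Y$ are computed under $\mathsf P$. In this notation $L_n=n\,\mathsf E|Y-\theta_J|^2$. We call the conditional law of $X_J$ given $Y=u$ the *fitted cluster* at $u$.

The next lemma is a probabilistic reading of Lindsay's optimality condition [Lin83]. It says that every fitted cluster satisfies the one-atom criterion of [VM26, Lemma 1.5].

**Lemma 1.6.** *For arbitrary data,*
$$D(u):=\frac1n\sum_{i=1}^n\frac{\phi(X_i-u)}{q_{\widehat G_n}(X_i)}\le1\qquad(u\in\mathbb R^d).$$
*The law of $Y$ is $\widehat G_n$. For $\widehat G_n$-almost every $u$, the conditional law of $X_J-u$ given $Y=u$ is in $\mathrm{SG}(1)$. In particular,*
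$$\mathsf E[X_J\mid Y]=Y,\qquad \mathsf E\bigl[|X_J-Y|^2\mid Y\bigr]\le d. \tag{1.11}$$

*Proof.* The right derivative of $\ell_n\{(1-t)\widehat G_n+t\delta_u\}$ at $t=0$ is $n\{D(u)-1\}$, so $D\le1$. Since $\int D\,d\widehat G_n=1$, we have $D=1$ almost everywhere under $\widehat G_n$. Hence the law $D\,d\widehat G_n$ of $Y$ equals $\widehat G_n$, and
$$\mathsf P\{J=i\mid Y=u\}=\frac{\phi(X_i-u)}{n\,q_{\widehat G_n}(X_i)}.$$
It follows that $\mathsf E[e^{\langle v,X_J-u\rangle-|v|^2/2}\mid Y=u]=D(u+v)\le1$ for every $v$. □

By (1.11), $\widehat G_n$ is supported in the convex hull of the data, and $L_n\le2\|\xi\|^2+2nd$. In particular $L_n$ is integrable.

The lemma also shows that the bound on $\mathbb EL_n$ in Theorem 1.1 is false under correct specification. For $d=1$, $\theta=0$ and independent standard Gaussian noise,
$$L_n=\|X\|^2-n\,\mathsf E|X_J-Y|^2\ge(\|X\|^2-n)_+,$$
and the right side has expectation of order $\sqrt n$.

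#### 1.1.3 A two-point inequality

The oracle enters through the following form of Le Cam's two-point bound. The freedom to divide the distance unevenly between the two points, as in the constrained risk inequality of Brown and Low [BL96], will be essential.

**Lemma 1.7.** *Let $f:\mathbb R^d\to\mathbb R^d$ be measurable, and put $r(t)=\mathbb E|f(t+Z)-t|^2$. If $a,b\ge0$ and $a+b\ge|t-t'|$, then*
$$\frac{|t-t'|^2}2\le\frac{r(t)}{\bar\Phi(a)}+\frac{r(t')}{\bar\Phi(b)}.$$

*Proof.* Assume $\Delta=|t-t'|>0$. Since $|f-t|^2+|f-t'|^2\ge\Delta^2/2$, the right side is at least
$$\frac{\Delta^2}2\int\min\Bigl\{\frac{\phi(x-t)}{\bar\Phi(a)},\frac{\phi(x-t')}{\bar\Phi(b)}\Bigr\}dx.$$
The first entry is the smaller one on a half-space $\{\langle x-t,t'-t\rangle>c\Delta\}$. The integral therefore equals $\bar\Phi(c)/\bar\Phi(a)+\bar\Phi(\Delta-c)/\bar\Phi(b)$. This is at least one, because $c\le a$ or $\Delta-c\le b$. □

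Fix a partition of the indices into $N=N(\theta)$ nonempty blocks $S_1,\dots,S_N$, with the means in each block at mutual distance at most one. Let $c_j$ be the average of the means in $S_j$. Lemma 1.7 with $f=f_1$ and $a=b=1/2$ gives
$$Q:=\sum_j\sum_{i\in S_j}|\theta_i-c_j|^2=\sum_j\frac1{|S_j|}\sum_{i,i'\in S_j}\frac{|\theta_i-\theta_{i'}|^2}2\le\frac{2R_1}{\bar\Phi(1/2)}\le7R_1. \tag{1.12}$$

**Remark 1.8.** Suppose the noise is independent standard Gaussian. If the means are resampled independently from $\theta_1,\dots,\theta_n$, the Bayes risk is exactly $R_1(\theta)$. If instead each block $S_j$ is shifted by $\pm|S_j|^{-1/2}$ along a fixed axis, with independent uniform signs, the problem splits into $N$ copies of estimating a sign at unit noise. By Lemma 1.7 with $a=b=1$, the Bayes risk is then at least $\bar\Phi(1)N(\theta)$. So no estimator avoids either term uniformly over these perturbations of $\theta$.

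### 1.2 Related literature

Compound decision theory is due to Robbins [Rob51], and the NPMLE was analyzed by Kiefer and Wolfowitz [KW56]. Jiang and Zhang [JZ09] proved that its posterior means attain the oracle risk up to a remainder that is polylogarithmic in $n$ for light-tailed means. They deduced adaptive minimaxity over $\ell_p$ balls that are not too small. Multivariate and heteroscedastic versions are in [SG20, SGS21], and sharper regret bounds are in [CW26]. Zhang and Volgushev [ZV26] remove the logarithms for finitely supported priors when the NPMLE is restricted to a fixed compact set. All of these Gaussian results assume independent noise and a correct likelihood.

The closest work on robustness is recent. Chen, Deb and Ignatiadis [CDI26] bound the regret when the observations are approximately normal, for example averages of many measurements, and they also consider dependence. Han and Zhang [HZ26] treat correlated Gaussian noise. Those papers obtain leading constant one, which Theorem 1.1 does not give and which Proposition 1.2 excludes in our generality. In exchange, our noise need not be close to Gaussian in any sense.

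Koenker and Gu [KG26] robustify empirical Bayes by modifying the prior or the noise model. Kim and Sen [KS26] widen the kernel in order to model a smooth prior. Serov, Balanov and Bendory [SBB26] study variance misspecification in finite Gaussian mixtures.

Several of our tools are classical. Inflating a Gaussian variance tempers the likelihood, and tempering is known to give risk bounds through (1.9). See [LB06, DT08] for exponential weights and [Zha06, BPY19] for fractional posteriors. In that literature the prior is fixed in advance, and the bound contains a relative entropy to it. For two equally large distant clusters and a product prior, that entropy is of order $n$, while $R_1$ can be arbitrarily small. Section 3 is devoted to cancelling this term.

The NPMLE is also a rate–distortion optimizer [Ros94], so our estimator is related to denoising by lossy compression [Don02, WO05]. The summation in Section 2.2 follows Shtarkov's normalized maximum likelihood [Sht87], as used for countable alphabets in [BGG09].

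## 2 The Maximized Likelihood of Pure Noise

This section proves Theorem 1.5 and a blockwise version of it. For $x\in(\mathbb R^d)^m$ and $\lambda>0$, define
$$\Lambda_\lambda(x)=\sup_G\sum_{i=1}^m\log\int e^{\langle h,x_i\rangle-\lambda|h|^2/2}\,G(dh)=\Lambda_1(x/\sqrt\lambda).$$
This is a finite convex function of $x$, and hence continuous.

Assumption (1.2) controls only positive mixtures of exponentials. We therefore dominate $e^{\Lambda_1}$ pointwise by one such mixture, with total mass independent of $m$.

### 2.1 Reduction to one free atom and a lattice

Atoms far from the origin can be rounded to a lattice at a small cost in variance. Atoms near the origin occupy infinitely many scales, and discretizing all of them would introduce logarithms of $m$. We instead replace a small displacement by a rarer and larger one, using the following inequality.

**Lemma 2.1.** *If $0<\delta\le1/2$ and $K^2\ge1/\delta$, then*
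$$e^y-1-y\le(1+\delta)K^{-2}\{\cosh(Ky)-1\}\qquad(y\in\mathbb R).$$

*Proof.* In the power series of the left side, bound each odd power by $|y|^{2k+1}\le3\delta y^{2k}+y^{2k+2}/(12\delta)$. The coefficient of $y^{2k}/(2k)!$ becomes $1+\delta$ for $k=1$, and at most $1+\delta+k/(6\delta)$ for $k\ge2$. On the right side it is
$$(1+\delta)K^{2k-2}\ge1+\delta+(k-1)(K^2-1)\ge1+\delta+\frac{k-1}{2\delta}.$$
This is at least as large for every $k\ge1$. □

Put $\kappa=1-\varepsilon/2$, $s=\varepsilon^2/(240\sqrt d)$, and $\mathcal Z=s\mathbb Z^d\setminus\{0\}$.

**Lemma 2.2.** *For every probability measure $G$, there are $a\in\mathbb R^d$ and a measure $G'$ of mass at most one on $\{a\}\cup\mathcal Z$ such that*
$$\int e^{\langle h,x\rangle-|h|^2/2}G(dh)\le\int e^{\langle h,x\rangle-\kappa|h|^2/2}G'(dh)\qquad(x\in\mathbb R^d).$$

*Proof.* Write $\psi_\lambda(h)=e^{\lambda|h|^2/2}$, and write $\mathcal L_M(x)=\int e^{\langle h,x\rangle}M(dh)$ for a positive measure $M$. Start from $M=\psi_1^{-1}G$, so that $\int\psi_1\,dM=1$. It suffices to find $M_2$ on $\{a\}\cup\mathcal Z$ with $\mathcal L_{M_2}\ge\mathcal L_M$ and $\int\psi_\kappa\,dM_2\le1$, and then to take $G'=\psi_\kappa M_2$. Set
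$$\delta=\varepsilon/8,\qquad \eta=\varepsilon/30,\qquad b=\sqrt\varepsilon/5,\qquad \lambda_1=1-\varepsilon/4.$$

We first clear the ball $\{|h|<\eta\}$ of all but one atom. Let $M_0$ be the restriction of $M$ to this ball, and let $a$ be its barycenter, with $a=0$ if $M_0=0$. For $h$ in the ball, put $z=h-a$ and
$$\mu_h=(1-w)\delta_a+\frac w2\bigl(\delta_{a+bz/|z|}+\delta_{a-bz/|z|}\bigr),\qquad w=\frac{(1+\delta)|z|^2}{b^2},$$
with $\mu_a=\delta_a$. Since $|z|\le2\eta$, we have $b^2/|z|^2\ge9/\varepsilon\ge1/\delta$. Thus $w\le1$, and Lemma 2.1 with $K=b/|z|$ gives
$$\mathcal L_{\mu_h}(x)\ge e^{\langle h,x\rangle}-e^{\langle a,x\rangle}\langle z,x\rangle. \tag{2.1}$$

The measure $\mu_h$ lives in the centered ball of radius $b+\eta\le\sqrt\varepsilon/4$. On that ball,
$$\nabla^2\psi_{\lambda_1}\preceq\lambda_1e^{3\varepsilon/32}\,\mathrm{Id}\preceq(1+\delta)^{-1}\mathrm{Id}.$$
Also $\nabla^2\psi_1\succeq\mathrm{Id}$ everywhere. Taylor expansion at $a$ therefore gives
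$$\int\psi_{\lambda_1}d\mu_h\le\psi_1(a)+\frac{|z|^2}2\le\psi_1(h)-\langle\nabla\psi_1(a),z\rangle. \tag{2.2}$$
The terms linear in $z$ in (2.1) and (2.2) integrate to zero against $M_0$. Hence
$$M_1=M-M_0+\int\mu_h\,M_0(dh)$$
satisfies $\mathcal L_{M_1}\ge\mathcal L_M$ and $\int\psi_{\lambda_1}dM_1\le1$. Because $b\ge2\eta$, it is carried by $\{a\}\cup\{|h|\ge\eta\}$.

We now round the mass outside the ball. Each $h$ with $|h|\ge\eta$ is the barycenter of a probability measure on the vertices of a cube of $s\mathbb Z^d$ containing it. Replace $\delta_h$ by this measure, and call the result $M_2$. Jensen's inequality gives $\mathcal L_{M_2}\ge\mathcal L_{M_1}$. Each vertex $H$ satisfies $|H-h|\le s\sqrt d\le\varepsilon|h|/8$. Thus $H\ne0$ and
$$\kappa|H|^2\le(1-\varepsilon/2)(1+\varepsilon/8)^2|h|^2\le\lambda_1|h|^2.$$
It follows that $\int\psi_\kappa\,dM_2\le1$. □

### 2.2 Summing over labelings

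Lemma 2.2 uses half of the variance gap. The other half charges a fixed factor for each observation assigned to a lattice point, and these factors are summable.

**Proposition 2.3.** *For every $m\ge1$ and $0<\varepsilon\le1$, there is a positive measure $\Pi$ on $(\mathbb R^d)^m$, of total mass at most $\exp(C_d\varepsilon^{-5d/2})$, such that*
$$e^{\Lambda_1(x)}\le\int e^{\langle v,x\rangle-(1-\varepsilon)\|v\|^2/2}\,\Pi(dv)\qquad\text{for every }x.$$

*Proof.* A labeling is a vector $\alpha\in(\{*\}\cup\mathcal Z)^m$. Let $m_z$ be the number of occurrences of the label $z$, and put $W(\alpha)=\prod_z(m_z/m)^{m_z}$, the product running over the labels that occur. For any weights $w_z\ge0$ of sum at most one, $\prod_iw_{\alpha_i}\le W(\alpha)$. Let $v(\alpha,a)$ be the vector obtained from $\alpha$ by replacing each $*$ with $a$. Applying Lemma 2.2 and expanding the product over observations gives
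$$e^{\Lambda_1(x)}\le\sum_\alpha W(\alpha)\sup_{a\in\mathbb R^d}\exp\Bigl\{\langle v(\alpha,a),x\rangle-\frac\kappa2\|v(\alpha,a)\|^2\Bigr\}.$$

If $m_*\ge1$, the exponential is a Gaussian function of $a$. Its supremum equals its integral against $(\kappa m_*/2\pi)^{d/2}da$. Let $\Pi_\alpha$ be the image of this measure under $a\mapsto v(\alpha,a)$. If $m_*=0$, let $\Pi_\alpha$ be the point mass at $\alpha$. The claimed pointwise bound then holds with
$$\Pi(dv)=e^{-\varepsilon\|v\|^2/4}\sum_\alpha W(\alpha)\,\Pi_\alpha(dv).$$

It remains to bound the total mass. Gaussian integration in $a$ gives
$$\int e^{-\varepsilon\|v\|^2/4}\,\Pi_\alpha(dv)\le(2/\varepsilon)^{d/2}\prod_{z\in\mathcal Z}e^{-\varepsilon m_z|z|^2/4}.$$
The sum of $W(\alpha)$ over labelings with prescribed counts is a multinomial probability, so it is at most one. The counts are determined by $(m_z)_{z\in\mathcal Z}$. The mass of $\Pi$ is therefore at most
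$$(2/\varepsilon)^{d/2}\prod_{z\in\mathcal Z}\bigl(1-e^{-\varepsilon|z|^2/4}\bigr)^{-1}.$$
Put $A=2s^{-1}\sqrt{\pi/\varepsilon}\le C_d\varepsilon^{-5/2}$. Comparison with an integral gives $\sum_{j\in\mathbb Z}e^{-k\varepsilon s^2j^2/4}\le1+A/\sqrt k$. The logarithm of the last product is thus
$$\sum_{k\ge1}\frac1k\sum_{z\in\mathcal Z}e^{-k\varepsilon|z|^2/4}\le\sum_{k\ge1}\frac{(1+A/\sqrt k)^d-1}k\le(1+A)^d\sum_{k\ge1}k^{-3/2}.$$
This is at most $C_d\varepsilon^{-5d/2}$. □

*Proof of Theorem 1.5.* We have $\ell_n(\widehat G_n)-\ell_n(\delta_\mu)=\Lambda_1(\xi)$. Take expectations in Proposition 2.3 and use (1.2). □

Because the domination is pointwise, it can be multiplied over blocks without any independence. For the rest of the paper, put $\lambda=1-3\varepsilon/4$.

**Corollary 2.4.** *If $\xi\in\mathrm{SG}(1-\varepsilon)$ and $S_1,\dots,S_N$ are deterministic disjoint index sets, then*
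$$\mathbb E\exp\Bigl\{\sum_{j=1}^N\Lambda_\lambda(\xi_{S_j})\Bigr\}\le\exp(C_d\,\varepsilon^{-5d/2}N).$$

*Proof.* The vector $\xi/\sqrt\lambda$ lies in $\mathrm{SG}(1-\varepsilon/4)$. Apply Proposition 2.3 to each of its blocks, with $\varepsilon/4$ in place of $\varepsilon$. Multiply the bounds and apply (1.2) under the product of the dominating measures. □

## 3 The Oracle Inequality

This section proves Theorems 1.1 and 1.3. We first bound the loss by the information that a fresh Gaussian observation would still carry about the true mean, once the fitted atom is known. A crude bound on this information gives Theorem 1.3. A sharper bound, proved one fitted cluster at a time, gives Theorem 1.1.

### 3.1 An information inequality

Use the blocks $S_j$ and centers $c_j$ of (1.12), and put $\Lambda=\sum_j\Lambda_\lambda(\xi_{S_j})$. Fix $T\ge1$. Under $\mathsf P$, let $Z$ be a standard Gaussian vector independent of $(J,Y)$, and set $\widetilde X=\theta_J+\sqrt TZ$.

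**Proposition 3.1.** *There is a deterministic vector $g$ with $\|g\|^2\le16R_T$ such that, for every realization of the noise,*
$$\frac\varepsilon2L_n\le2\Lambda+2\langle g,\xi\rangle+\frac{36}\varepsilon R_T+2n\,\mathsf I(J;\widetilde X\mid Y).$$

*Proof.* Put $F_i(u)=\langle u-\theta_i,\xi_i\rangle-|u-\theta_i|^2/2$ and
$$\mathcal F(G)=\ell_n(G)-\sum_i\log\phi(\xi_i)=\sum_i\log\int e^{F_i}\,dG.$$
We bound $\mathcal F(\widehat G_n)$ from both sides.

Let $B$ be the number of the block containing $J$. Since $Y$ has law $\widehat G_n$, the equality case of (1.9) and the chain rule give
$$\mathcal F(\widehat G_n)=n\,\mathsf E\langle Y-\theta_J,\xi_J\rangle-\frac{L_n}2-n\,\mathsf I(B;Y)-n\,\mathsf I(J;Y\mid B).$$
For $i\in S_j$, apply (1.9) to $h\mapsto\langle h,\xi_i\rangle-\lambda|h|^2/2$. Take $\nu$ to be the law of $Y-c_j$ given $J=i$, and $G$ to be its law given $B=j$. Summing over $i$ and $j$ yields
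$$n\,\mathsf E\langle Y-c_B,\xi_J\rangle-n\,\mathsf I(J;Y\mid B)\le\Lambda+\frac{\lambda n}2\,\mathsf E|Y-c_B|^2.$$
Young's inequality gives $\lambda|y+z|^2\le(1-\varepsilon/2)|y|^2+(4/\varepsilon)|z|^2$. Using it with $y=Y-\theta_J$ and $z=\theta_J-c_B$, we obtain
$$\mathcal F(\widehat G_n)\le\Lambda+n\,\mathsf E\langle c_B-\theta_J,\xi_J\rangle-\frac\varepsilon4L_n+\frac2\varepsilon Q-n\,\mathsf I(B;Y). \tag{3.1}$$

For the lower bound, let $W=f_T(\widetilde X)$ be the oracle's estimate. The joint law of $(J,W)$ does not depend on the noise, and $n\,\mathsf E|W-\theta_J|^2=R_T$. Let $G_*$ be the law of $W$. Apply (1.9) to $F_i$, with $G=G_*$ and with $\nu$ the law of $W$ given $J=i$. Optimality of $\widehat G_n$ and the data-processing inequality give
$$\mathcal F(\widehat G_n)\ge\mathcal F(G_*)\ge n\,\mathsf E\langle W-\theta_J,\xi_J\rangle-\frac{R_T}2-n\,\mathsf I(J;\widetilde X). \tag{3.2}$$

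The information terms in (3.1) and (3.2) may each be of order $n$ or larger, but they nearly cancel. By (1.10), $\mathsf I(J;\widetilde X\mid B)\le Q/(2n)$. Since $B$ is a function of $J$,
$$\mathsf I(B;\widetilde X)\le\mathsf I(B;Y)+\mathsf I(B;\widetilde X\mid Y)\le\mathsf I(B;Y)+\mathsf I(J;\widetilde X\mid Y).$$
Adding these two bounds gives
$$\mathsf I(J;\widetilde X)-\mathsf I(B;Y)\le\frac Q{2n}+\mathsf I(J;\widetilde X\mid Y). \tag{3.3}$$

Set $g_i=\mathsf E[c_B-W\mid J=i]$. Combining (3.1)–(3.3),
$$\frac\varepsilon2L_n\le2\Lambda+2\langle g,\xi\rangle+\Bigl(\frac4\varepsilon+1\Bigr)Q+R_T+2n\,\mathsf I(J;\widetilde X\mid Y).$$
Finally, $\|g\|^2\le2Q+2R_T$, and $Q\le7R_1\le7R_T$ by (1.12). □

*Proof of Theorem 1.3.* Take $T=4/\varepsilon$. Applying (1.10) conditionally on $Y$, with center $Y$, gives
$$2n\,\mathsf I(J;\widetilde X\mid Y)\le L_n/T=\varepsilon L_n/4.$$
By Corollary 2.4, $\Lambda\le C_d\varepsilon^{-5d/2}N+t$ with probability at least $1-e^{-t}$. By (1.2), with probability at least $1-e^{-t}$,
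$$2\langle g,\xi\rangle\le2\sqrt{2t}\,\|g\|\le8R_T+4t.$$
On both events, Proposition 3.1 gives $\varepsilon L_n/4\le44R_T/\varepsilon+C_d\varepsilon^{-5d/2}N+6t$. □

### 3.2 Information within one fitted cluster

When $T=1$, the bound $2n\,\mathsf I(J;\widetilde X\mid Y)\le L_n$ is too large to be absorbed. The next lemma improves it by using the sub-Gaussianity of the fitted clusters. In its application, $\vartheta$ is the true mean and $V$ is the observation of a random member of the cluster at $u$.

**Lemma 3.2.** *Let $(\vartheta,V)$ be a finitely supported random pair in $\mathbb R^d\times\mathbb R^d$, with $V-u\in\mathrm{SG}(1)$ for some $u\in\mathbb R^d$. Let $Z$ be an independent standard Gaussian vector, and let $r$ be a risk function as in Lemma 1.7. For $0<\varepsilon\le1$, put*
$$\omega=\log(e/\varepsilon),\qquad\beta=\mathbb E|\vartheta-u|^2,\qquad H=\mathbb E\bigl[r(\vartheta)e^{(1+\varepsilon/2)|V-\vartheta|^2/2}\bigr].$$
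*Then*
$$\mathsf I(\vartheta;\vartheta+Z)\le\frac\varepsilon8\beta+e^{C_d\omega/\sqrt\varepsilon}H.$$

*Proof.* Write $\zeta=V-\vartheta$. We distinguish two cases.

Suppose first that $\beta\le\varepsilon$. Then $|\vartheta-u|\le2\sqrt\varepsilon$ with probability at least $3/4$. Since $\mathbb Er(\vartheta)\le H$, there is a point $t$ with $|t-u|\le2\sqrt\varepsilon$ and $r(t)\le2H$. By the triangle inequality, $|\vartheta-t|\le a+b$, where
$$a=|\zeta|+3\sqrt\varepsilon,\qquad b=(|V-u|-\sqrt\varepsilon)_+.$$
We have moved a distance $\sqrt\varepsilon$ from $b$ to $a$ because the cluster has no variance to spare, whereas the noise does. By (1.10) and Lemma 1.7,
$$\mathsf I(\vartheta;\vartheta+Z)\le\frac12\mathbb E|\vartheta-t|^2\le\mathbb E\frac{r(\vartheta)}{\bar\Phi(a)}+2H\,\mathbb E\frac1{\bar\Phi(b)}.$$
We have $a^2\le(1+\varepsilon/4)|\zeta|^2+45$ and $1+a\le C\varepsilon^{-1/2}e^{\varepsilon|\zeta|^2/8}$. By (1.6), the first term is at most $C\varepsilon^{-1/2}H$. For the second term, (1.8) gives
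$$\mathbb P\{b>y\}\le2(2+y)^de^{-y^2/2-\sqrt\varepsilon y}.$$
Hence
$$\mathbb E\bigl[(1+b)e^{b^2/2}\bigr]=1+\int_0^\infty(1+y+y^2)e^{y^2/2}\,\mathbb P\{b>y\}\,dy\le C_d\varepsilon^{-(d+3)/2}.$$
Thus $\mathsf I(\vartheta;\vartheta+Z)\le C_d\varepsilon^{-(d+3)/2}H$, which is stronger than the claim.

Suppose now that $\beta>\varepsilon$. Put $\eta=\varepsilon/64$ and $\gamma=\eta\varepsilon$, so that $\gamma\le\eta\beta$. Set
$$A=\log\frac1\gamma+\frac d2\log\frac1\eta,\qquad 1\le A\le C_d\omega.$$
For $t\in\mathbb R^d$, use (1.10) with the reference measure
$$\nu_t=(1-\gamma)\mathcal N(t,\mathrm{Id})+\gamma\,\mathcal N(u,\eta^{-1}\mathrm{Id}).$$
Bounding $\nu_t$ below by either of its two components gives
$$\mathrm{KL}\{\mathcal N(\vartheta,\mathrm{Id})\|\nu_t\}\le\min\Bigl\{2\gamma+\frac{|\vartheta-t|^2}2,\ A+\frac{\eta|\vartheta-u|^2}2\Bigr\}.$$
Let $(\vartheta',V')$ be an independent copy of $(\vartheta,V)$, and put $\zeta'=V'-\vartheta'$. Averaging the resulting bound over $t=\vartheta'$ yields
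$$\mathsf I(\vartheta;\vartheta+Z)\le\frac52\eta\beta+\mathbb E\min\Bigl\{\frac{|\vartheta-\vartheta'|^2}2,A\Bigr\}. \tag{3.4}$$

By (1.8), we can choose $0<y\le C_d\sqrt\omega$ with $\mathbb P\{|V-u|>y\}\le\gamma/A$. Call a copy good if $|\vartheta-u|^2\le A/\eta$ and $|V-u|\le y$. By Markov's inequality, a copy fails to be good with probability at most $2\eta\beta/A$. The event that some copy is not good therefore contributes at most $4\eta\beta$ to the expectation in (3.4).

If both copies are good, then
$$|\vartheta-\vartheta'|\le(|\zeta|+y)+(|\zeta'|+y),\qquad \max\{|\zeta|,|\zeta'|\}\le\sqrt{A/\eta}+y\le C_d\sqrt{\omega/\varepsilon}.$$
On this event, (1.6) gives
$$\frac1{\bar\Phi(|\zeta|+y)}\le3(1+|\zeta|+y)\,e^{y|\zeta|+y^2/2}\,e^{|\zeta|^2/2}\le e^{C_d\omega/\sqrt\varepsilon}e^{|\zeta|^2/2},$$
and likewise for $\zeta'$. By Lemma 1.7, this event contributes at most $2e^{C_d\omega/\sqrt\varepsilon}H$. Since $13\eta/2\le\varepsilon/8$, the lemma follows. □

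*Proof of Theorem 1.1.* Take $T=1$, and let $r$ be the risk function of $f_1$, so that $\sum_ir(\theta_i)=R_1$. Given $Y=u$, the variable $\widetilde X$ depends on $J$ only through $\theta_J$. By Lemma 1.6, we may apply Lemma 3.2 to the conditional law of $(\theta_J,X_J)$. Integrating over $u$ gives, for every realization of the noise,
$$2n\,\mathsf I(J;\widetilde X\mid Y)\le\frac\varepsilon4L_n+2e^{C_d\omega/\sqrt\varepsilon}\sum_{i=1}^nr(\theta_i)\,e^{(1+\varepsilon/2)|\xi_i|^2/2}.$$
The last sum no longer involves the fit. Since $(1+\varepsilon/2)(1-\varepsilon)\le1-\varepsilon/2$, its expectation is at most $(2/\varepsilon)^{d/2}R_1$ by (1.7).

Insert this bound into Proposition 3.1 and take expectations. The linear term has mean zero. Corollary 2.4 and Jensen's inequality give $\mathbb E\Lambda\le C_d\varepsilon^{-5d/2}N$. Therefore
$$\frac\varepsilon4\mathbb EL_n\le C_d\varepsilon^{-5d/2}N+\Bigl\{\frac{36}\varepsilon+2(2/\varepsilon)^{d/2}e^{C_d\omega/\sqrt\varepsilon}\Bigr\}R_1.$$
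Multiply by $4/\varepsilon$, and absorb the powers of $\varepsilon$ in front of $R_1$ into the exponential. □

## 4 Sparse Means

This section proves Theorem 1.4. Corollary 2.4 keeps the null coordinates near their common value. The sub-Gaussianity of the fitted clusters limits how far the remaining coordinates can be shrunk.

*Proof of Theorem 1.4.* By translation, assume $\mu=0$. Put
$$Q_0=\sum_{i\notin S}|\theta_i|^2,\qquad M_0=\sum_{i\notin S}\int|u|^2\rho_i(du).$$

We first bound $M_0$. The inequalities $\log y\le y-1$ and $D(0)\le1$ give
$$\sum_{i\notin S}\log\frac{\phi(X_i)}{q_{\widehat G_n}(X_i)}\le n-(n-|S|)\le k.$$
By Jensen's inequality and the definition of $\rho_i$,
$$\frac\varepsilon4\int|u|^2\rho_i(du)\le\log\frac{\phi(X_i)}{q_{\widehat G_n}(X_i)}+\log\int e^{\langle u,X_i\rangle-(1-\varepsilon/2)|u|^2/2}\,\widehat G_n(du).$$
Use $\langle u,\theta_i\rangle\le\varepsilon|u|^2/8+2|\theta_i|^2/\varepsilon$ in the exponent, and sum over $i\notin S$. This gives
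$$\frac\varepsilon4M_0\le k+\frac2\varepsilon Q_0+\Lambda_\lambda(\xi_{S^c}).$$
Since $k\ge1$, Corollary 2.4 yields
$$\mathbb EM_0\le C_{d,\varepsilon}(k+Q_0). \tag{4.1}$$

Split $S$ into $S'=\{i\in S:|\theta_i|\le\tau\}$ and $S''=S\setminus S'$. Write $Y-\theta_J=U+E$, where
$$U=-\theta_J\mathbf 1_{\{J\in S',\,|Y|\le1\}}+(Y-X_J)\mathbf 1_{\{J\in S''\}}.$$
The remainder is
$$E=\begin{cases}Y-\theta_J,&J\notin S,\\ Y,&J\in S',\ |Y|\le1,\\ (Y-X_J)+\xi_J,&J\in S',\ |Y|>1,\\ \xi_J,&J\in S''.\end{cases}$$
By (1.11),
$$n\,\mathsf E\bigl[|Y-X_J|^2\mathbf 1_{\{|Y|>1\}}\bigr]\le dn\,\mathsf P\{|Y|>1\}\le d(k+M_0).$$
Consequently,
$$n\,\mathsf E|E|^2\le2M_0+2Q_0+k+2d(k+M_0)+2\sum_{i\in S}|\xi_i|^2.$$
By (4.1), the expectation of the right side is at most $C_{d,\varepsilon}(k+Q_0)$.

It remains to bound $U$. Let $m=|S''|$, and suppose that $m\ge1$. For $0<t<1$, Jensen's inequality, Lemma 1.6 and (1.7) give
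$$\frac t2\,\mathsf E\bigl[|Y-X_J|^2\mid J\in S''\bigr]\le\log\Bigl\{\frac nm(1-t)^{-d/2}\Bigr\}\le\log\frac nm+\frac{dt}{2(1-t)}.$$
Optimizing over $t$ bounds the conditional expectation by $\{\sqrt{2\log(n/m)}+\sqrt d\}^2$. Moreover,
$$\sqrt{2\log(n/m)}\le\tau+\sqrt{2\log(k/m)},\qquad m\log(k/m)\le k.$$
Therefore
$$\bigl(n\,\mathsf E|U|^2\bigr)^{1/2}\le\Bigl(\sum_{i\in S'}|\theta_i|^2+m\tau^2\Bigr)^{1/2}+(\sqrt2+\sqrt d)\sqrt k,$$
and this also holds when $m=0$. Minkowski's inequality, applied jointly over the noise and $(J,Y)$, proves (1.4).

For (1.5), fix $0<\delta<1$ and take $S=\{i:|\theta_i|>\delta\tau\}$. Then
$$|S|\le k\delta^{-p},\qquad Q_0\le\delta^{2-p}k\tau^2,\qquad\sum_i\min\{|\theta_i|^2,\tau^2\}\le k\tau^2.$$
Once $n/k\ge\delta^{-p}$, we may apply (1.4) with $k\delta^{-p}$ in place of $k$, which can only decrease the threshold. We obtain
$$\Bigl(\frac{\mathbb EL_n}{k\tau^2}\Bigr)^{1/2}\le1+C_{d,\varepsilon}\bigl(\delta^{-p}\tau^{-2}+\delta^{2-p}\bigr)^{1/2}.$$
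Let $n/k\to\infty$, and then let $\delta\downarrow0$. □

## A Sharpness of the Oracle Inequality

This appendix proves Proposition 1.2. Write $q=q_{\widehat G_n}$, and let $\widehat f(x)$ be the fitted posterior mean at $x$.

*Proof of part 1.* The function
$$\psi(x)=\log\frac{q(x)}{\phi(x)}=\log\int e^{\langle u,x\rangle-|u|^2/2}\,\widehat G_n(du)$$
is convex, with $\psi(0)\le0$ and $\nabla\psi=\widehat f$. Hence $\psi(X_i)\le\langle\widehat\theta_i,X_i\rangle$.

Since $\xi_1\notin\mathrm{SG}(1)$, there are $v\in\mathbb R^d$ and $M<\infty$ such that the bounded function $h(x)=e^{\langle v,x\rangle-|v|^2/2}\mathbf 1_{\{|x|\le M\}}$ has $\mathbb Eh(\xi_1)>1$. By Lemma 1.6,
$$1\ge D(v)\ge\frac1n\sum_ih(X_i)e^{-\psi(X_i)}\ge\frac1n\sum_ih(X_i)-\frac{M\sup h}n\sum_i|\widehat\theta_i|.$$
By the strong law, $\liminf_n n^{-1}\sum_i|\widehat\theta_i|$ is almost surely at least a positive constant. The Cauchy–Schwarz inequality and Fatou's lemma finish the proof. □

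For the other two parts it suffices to take $d=1$. Indeed, if the data lie on a coordinate axis, then so does the support of $\widehat G_n$, and the oracle may ignore the other coordinates.

We use the Kearns–Saul inequality [KS98, BK13]. For $0<p<1/2$, a centered Bernoulli$(p)$ variable lies in $\mathrm{SG}(\sigma_p^2)$, where
$$\sigma_p^2=\frac{1-2p}{2\log\{(1-p)/p\}}\le\frac1{2\log\{(1-p)/p\}}. \tag{A.1}$$

The example for part 2 has two distant populations, each of which occasionally produces an observation near the midpoint. Together, these rare observations pull fitted mass away from the two centers.

*Proof of part 2.* Put
$$b=(10\varepsilon)^{-1/2},\qquad a=b+1,\qquad p=e^{-b^2/2-1/10}.$$
All $o(1)$ terms below refer to $b\to\infty$. Let $n$ be even, and take the observations independent. For $i\le n/2$, let $X_i=1$ with probability $p$ and $X_i=a$ otherwise. For $i>n/2$, use the reflected law. The means are $\theta_i=\pm(a-pb)$, so $N(\theta)=2$. By (A.1), for large $b$ the noise has variance proxy at most
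$$\frac{b^2}{b^2+1/5+2\log(1-p)}\le1-\frac1{10b^2}=1-\varepsilon.$$
The rule $f(x)=(a-pb)\operatorname{sign}(x)$ shows that
$$R_1(\theta)\le4na^2\bar\Phi(a-pb)\le Cnb^2pe^{-b}. \tag{A.2}$$

Take $n$ so large that, with probability at least $1/2$, each of the values $\pm1$ occurs between $0.99np/2$ and $1.01np/2$ times. We claim that $\|\widehat\theta-\theta\|^2\ge np/4$ on this event, if $b$ is large.

Suppose not. The value $a$ occurs at least $n/4$ times, so
$$a-\widehat f(1)\le2,\qquad a-\widehat f(a)\le2\sqrt p. \tag{A.3}$$
The support of $\widehat G_n$ lies in $[-a,a]$. Put $U=[a-b/8,a]$. By the first bound in (A.3) and Markov's inequality, the posterior at $x=1$ gives $U$ mass at least $1-16/b$. Thus
$$q(1)\le(1+o(1))\int_U\phi(1-u)\,\widehat G_n(du).$$
For $u=a-z\in U$,
$$\phi(1-u)=\phi(b)e^{bz-z^2/2}\le\phi(b)\bigl\{1+be^{b^2/8}ze^{-z^2/2}\bigr\}.$$
The second bound in (A.3) gives
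$$\int_Uze^{-z^2/2}\,\widehat G_n(du)\le\sqrt{2\pi}\,q(a)\{a-\widehat f(a)\}\le2\sqrt p\le2e^{-b^2/4}.$$
Finally, by (1.11),
$$\widehat G_n(U)\le\mathsf P\{X_J=a\}+\mathsf P\{|X_J-Y|\ge7b/8\}\le\frac12+o(1).$$
These bounds show that $q(1)\le(1/2+o(1))\phi(b)$. The same argument applies to $q(-1)$. Hence
$$D(0)\ge\frac{0.99\,p\,\phi(1)}{(1/2+o(1))\phi(b)}=1.98\,e^{-3/5}+o(1).$$
Since $1.98\,e^{-3/5}>1.08$, this contradicts Lemma 1.6 and proves the claim.

We conclude that $\mathbb E\|\widehat\theta-\theta\|^2\ge np/8$. For $n$ large enough, (A.2) bounds $R_1+N$ by $2Cnb^2pe^{-b}$. The ratio is then at least $e^b/(16Cb^2)$. Since $\sqrt{10}<4$, this exceeds $\exp\{1/(4\sqrt\varepsilon)\}$ for small $\varepsilon$. □

*Proof of part 3.* Let $n\ge3$, $\xi=0$, and $\theta=(m,0,\dots,0)$ with $m^2=2\log(n-1)$. By (A.1) with $p=1/n$, the centered empirical distribution lies in $\mathrm{SG}(1)$. All directional derivatives of the concave function $\ell_n$ at $\delta_{\bar X_n}$ are therefore nonpositive. So this point mass is the NPMLE, which is unique in one dimension [LR93]. Its loss is $m^2(1-1/n)\to\infty$.

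Choose $\sqrt T<c<1$. The rule $f(x)=m\mathbf 1_{\{x>cm\}}$ gives
$$R_T(\theta)\le m^2\Bigl\{(n-1)\bar\Phi\bigl(cm/\sqrt T\bigr)+\bar\Phi\bigl((1-c)m/\sqrt T\bigr)\Bigr\}\longrightarrow0,$$
while $N(\theta)=2$. □
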